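# Compact Region Search with Submodular Maximization: A Polylogarithmic Approximation on Planar Networks with (1+ε)-Relaxed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Region search looks for the most valuable part of a spatial network. Modelling a region as a connected subgraph allows arbitrary shapes, but under a budget constraint alone some tree is always optimal, however thin it is. We study compact region search with submodular maximization (CRS-SM), which also limits the perimeter of the region.

For planar networks with $n$ nodes, any monotone submodular objective and any fixed $\varepsilon>0$, we find in polynomial time a connected region whose score is within a factor $O(\log^3 n)$ of the optimum. It exceeds the budget and the perimeter limit by a factor of at most $1+\varepsilon$. Under standard complexity assumptions, both some slack and a nearly logarithmic loss in score are unavoidable. On arbitrary networks, with slack $2+\varepsilon$, we obtain the same ratio in quasi-polynomial time, and ratio $O(\log^2 n)$ in polynomial time for additive objectives.

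## 1 Introduction

Location-based services often have to recommend an area rather than a point. A visitor wants the district with the most kinds of attractions, and a company wants the district that reaches the most customers. Early methods search over rectangles of a fixed size [Choi *et al.*, 2012; Feng *et al.*, 2016]. Cao *et al.* [2014] removed the fixed shape by taking a region to be a connected subgraph of bounded total length. Chen *et al.* [2020] combined this model with a submodular score, which can express diversity and influence, and called the problem ORS-SM.

A budget alone gives no control over shape. As Chen *et al.* observe, one may always take the answer to be a tree. Consider a street grid with unit costs. A $k\times k$ neighbourhood and a straight street with $k^2$ locations can be spanned at the same cost. Only $4k$ roads leave the neighbourhood, whereas $2k^2+2$ leave the street. The *perimeter* separates the two cases without prescribing a shape, and it is a standard measure of compactness in spatial planning. We therefore ask for the best connected region under both a budget and a perimeter limit, and call this problem CRS-SM.

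The new constraint breaks the usual approach. Algorithms for ORS-SM cut the optimal region into small subtrees, or traverse it by a walk, and use the fact that a connected part of a feasible region is feasible. But half of an island can have a far larger perimeter than the whole island. Algorithms for cut problems handle perimeters, but they return disconnected sets, and a single component may carry almost none of the score.

Our basic idea is to precompute a polynomial-size *dictionary* of connected regions, each nearly feasible, such that every feasible region is covered by dictionary regions of small total cost. We then take one dictionary region as a core and extend it so cheaply that neither constraint is much affected.

The paper makes three contributions.

1. We construct the dictionary on every network, without querying the objective (Theorem 2). It follows that CRS-SM needs essentially no more slack than the task of enclosing one given location.
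2. On arbitrary networks we give the algorithm AppCRS, with slack $2+\varepsilon$ in both constraints. It has ratio $O(\log^3 n)$ in quasi-polynomial time, and a variant has ratio $O(\log^2 n)$ in polynomial time for additive scores (Theorem 3).
3. Our main result is that on planar networks, polynomial time and slack $1+\varepsilon$ suffice for ratio $O(\log^3 n)$, for every monotone submodular score and every fixed $\varepsilon>0$ (Theorem 4).

We know of no earlier polylogarithmic guarantee under connectivity, budget and perimeter constraints together, even for additive scores on planar networks.

## 2 Related Work

For ORS-SM with budget $\Delta$ and least edge cost $b_{min}$, Chen *et al.* [2020] obtain ratio $O(\sqrt{\Delta/b_{min}})$, building on Kuo *et al.* [2014]. Cervenjak *et al.* [2026] give bounds in terms of the radius of the optimum. Chekuri and Pál [2005] obtain a logarithmic ratio for submodular walks in quasi-polynomial time. Belgi and Nutov [2026], building on work of Hajiaghayi and Yun, achieve this in polynomial time.

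With costs on nodes, polylogarithmic ratios in polynomial time are known for planar graphs [Chekuri *et al.*, 2024] and are excluded for general graphs unless FPT = W[1] [arXiv:2612.31515]. None of these works constrains the perimeter. We use the Belgi–Nutov algorithm as a subroutine, and we do not improve their ratio when the perimeter is unconstrained.

Boundary length has been optimized by integer programming in reserve design [Önal and Briers, 2003]. Recent work maximizes the circularity of a region [Haunert *et al.*, 2026] or packs districts of bounded radius [Chen *et al.*, 2026]. Algorithms for unbalanced cuts [Hayrapetyan *et al.*, 2005; Bansal *et al.*, 2014] and bisection [Räcke, 2008; Fox *et al.*, 2015] control a cut together with additive weights. They do not ensure that the weight collected lies in one component.

Our planar recursion follows Friggstad and Mousavi [2023], in the tree-embedding form of Chekuri *et al.* [2024]. We have to apply it to overlapping regions that cross one another, which requires a different cost accounting and a separator lemma for paths that do not form a tree.

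## 3 Problem Formulation

A spatial network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes. Each node has a cost $b(v)\ge0$, and each edge has a boundary weight $p(e)\ge0$. We write $p(X,Y)$ for the total weight of the edges between disjoint sets $X$ and $Y$. Logarithms are binary.

**Definition 1. Region.** *A region is a nonempty set $R\subseteq V$ that induces a connected subgraph.*

The *budget value* and the *perimeter* of any node set $X$ are

$$b(X)=\sum_{v\in X}b(v),\qquad p(X)=p(X,V\setminus X).$$

The objective $f$ is a monotone submodular function on node sets with $f(\emptyset)=0$, given by a value oracle. All numbers are rationals of polynomial length.

**Definition 2. Compact Region Search with Submodular Maximization (CRS-SM).** *Given $G$, $f$ and $\Delta,\Pi>0$, find a region $R$ that maximizes $f(R)$ subject to $b(R)\le\Delta$ and $p(R)\le\Pi$.*

We assume that a feasible region exists and denote an optimal one by $R_{opt}$. A $(\rho_1,\rho_2,\gamma)$*-approximation* returns a region $R$ with

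$$b(R)\le\rho_1\Delta,\qquad p(R)\le\rho_2\Pi,\qquad f(R)\ge f(R_{opt})/\gamma.$$

When the nodes are the parcels of a map, with one prohibitively costly node for the exterior, $b$ and $p$ can be area and boundary length. ORS-SM is the case $p\equiv0$: subdivide each edge by a node that carries the edge's cost and is ignored by $f$. This preserves planarity.

**Theorem 1.** *(a) Unless P = NP, there is no polynomial-time $(1,1,\gamma)$-approximation for any finite $\gamma$, even on stars.*

*(b) Unless NP has quasi-polynomial Las Vegas algorithms, there is no polynomial-time $(\rho,\rho,\log^{1-\tau}n)$-approximation for any constants $\rho\ge1$ and $\tau\in(0,1)$, even on trees.*

*Proof.* (a) Given a PARTITION instance $w_1,\dots,w_m$, take a star with centre $z$ of cost 0. Give leaf $i$ cost $w_i$ and give its edge weight $w_i$. Put $\Delta=\Pi=\frac12\sum_iw_i$ and $f(R)=|R\cap\{z\}|$. A feasible region of positive score exists exactly when the numbers can be split evenly.

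(b) Under this assumption, group Steiner tree on trees has no $\log^{2-\tau/2}N$-approximation, where $N$ is the input size [Halperin and Krauthgamer, 2003]. Guess $\Delta$ between the optimum and twice the optimum, and delete the nodes farther than $\Delta$ from the root. Repeatedly run the assumed algorithm on the ORS-SM instance that counts the groups not yet met, and join each answer to the root. Each round costs $O(\Delta)$, and $O(\log^{2-\tau}N)$ rounds meet all groups, a contradiction. ∎

## 4 Approximation Algorithm AppCRS

Scale the input so that $\Delta=\Pi=1$, and fix $\varepsilon\in(0,1]$. Define the *combined cost*

$$c(X)=b(X)+p(X)+|X|/n.$$

The functions $b$, $p$ and $c$ are submodular and subadditive, and each is additive over the connected components of $X$. A feasible region has $c\le3$, and a region with $c\le1$ is feasible.

The algorithm uses a subroutine $Enclose(Z,u)$, where $Z$ is a region and $u>0$. We call it a $(\rho_1,\rho_2)$*-enclosure*, for constants $\rho_1,\rho_2\ge1$, if it runs in polynomial time and has two properties:

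- It either fails or returns a region $K\supseteq Z$ with $b(K)\le\rho_1u$ and $p(K)\le\rho_2u$.
- It does not fail if some set $X\supseteq Z$ has $b(X)\le u$ and $p(X)\le u$.

For every $\lambda\in(0,1)$ there is a $(\frac1\lambda,\frac1{1-\lambda})$-enclosure [Hayrapetyan *et al.*, 2005]. Minimize $\lambda b+(1-\lambda)p$ over the supersets of $Z$ by a minimum cut. If the minimum is at most $u$, return the component containing $Z$.

### 4.1 A Dictionary of Regions

We start from Räcke's theorem, in its form for cuts.

**Fact 1** [Räcke, 2008]. *For a capacitated graph with $N$ nodes, one can compute in polynomial time a list of trees, each having the nodes of the graph as its leaves, with the following property. Give each tree edge the capacity of the graph cut that it induces on the leaves. For every node set $S$, some tree has an edge set that separates $S$ from the other leaves and whose capacity is $O(\log N)$ times that of the graph cut around $S$.*

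Take $G$ with capacities $p$, and add a node $v_\infty$ joined to each $v$ with capacity $b(v)+1/n$. The cut around $X\subseteq V$ then has capacity $c(X)$. Apply Fact 1, let $\alpha=O(\log n)$ be its factor, and root each tree at $v_\infty$.

The set $L_e\subseteq V$ of leaves below a tree edge $e$ is a *cluster*, and $e$ has capacity $c(L_e)$. A cluster is *cheap* if $c(L_e)\le1$. Order $V$ by a depth-first traversal of the tree, so that every cluster is an interval. For a given tree, let $h(X)$ be the least total cost of cheap clusters that cover $X$, or $\infty$ if there is no such cover.

The function $h$ is submodular where it is finite. To see this, take optimal covers of $X$ and $Y$, each consisting of disjoint clusters, and form their multiset union. Its maximal members, with one copy of each, cover $X\cup Y$. A node of $X\cap Y$ lies in two nested members, so the remaining members cover $X\cap Y$.

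The first lemma says that, up to cheap clusters, every feasible region is a union of few intervals.

**Lemma 1.** *For every feasible region $S$ there are a tree in the list and a family $\mathcal I$ of at most $6\alpha+1$ of its intervals such that*

$$h\Big(S\setminus\bigcup\mathcal I\Big)\le3\alpha\qquad\text{and}\qquad\sum_{I\in\mathcal I}h(I\setminus S)\le3\alpha.$$

*Proof.* Fact 1 gives a tree and an edge set $F$ that separates $S$ from the other leaves, with $\sum_{e\in F}c(L_e)\le3\alpha$. Let $\mathcal W$ consist of the maximal sets among the cheap clusters $L_e$, $e\in F$, and put $W=\bigcup\mathcal W$.

Let $F'$ consist of the edges of $F$ whose clusters lie in no member of $\mathcal W$. These clusters are not cheap, so $|F'|\le3\alpha$. Cutting the order at both ends of each of them divides $V$ into at most $6\alpha+1$ intervals. Each member of $\mathcal W$ lies in one of these intervals, because it is contained in or disjoint from every $L_e$ with $e\in F'$.

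Let $\mathcal I$ consist of the intervals that meet $S\setminus W$. Then $S\setminus\bigcup\mathcal I\subseteq W$, which gives the first bound.

Now take $I\in\mathcal I$, $u\in(I\cap S)\setminus W$ and $v\in I\setminus W$. If an edge $e\in F$ lay on the tree path from $u$ to $v$, then $L_e$ would contain exactly one of them. This is impossible for $e\in F'$, since $u,v\in I$. It is impossible for $e\notin F'$, since then $L_e\subseteq W$. Hence $v\in S$.

So $I\setminus S$ is covered by the members of $\mathcal W$ inside $I$. Summing over $I$ gives the second bound. ∎

We can enumerate the intervals, but an interval may have a large perimeter. We replace it by a set that can be added to the unknown region $S$ almost for free. In the spirit of flow-based cut improvement [Andersen and Lang, 2008], we minimize

$$\Phi_{I,\eta}(Z)=p(Z)+\frac{b(Z)}{\varepsilon}+\frac{\varepsilon}{\eta}\,h(I\setminus Z).$$

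This function is finite exactly when $Z$ contains every node of $I$ that lies in no cheap cluster, and it is submodular on these sets. Dynamic programming on the tree evaluates $h$. A minimizer can therefore be found in polynomial time [Grötschel *et al.*, 1981].

**Lemma 2.** *Let $S$ be feasible, let $\eta>0$ satisfy $h(I\setminus S)\le\eta$, and let $Z$ minimize $\Phi=\Phi_{I,\eta}$. Then*

$$b(S\cup Z)\le1+2\varepsilon,\quad p(S\cup Z)\le1+\varepsilon,\quad c(Z)\le4/\varepsilon,\quad h(I\setminus Z)\le3\eta/\varepsilon^2.$$

*Proof.* Submodularity and the choice of $Z$ give

$$\Phi(S\cup Z)\le\Phi(S)+\Phi(Z)-\Phi(S\cap Z)\le\Phi(S).$$

Subtract $b(S)/\varepsilon$ from both sides and drop the term with $h$ on the left. This yields

$$p(S\cup Z)+b(Z\setminus S)/\varepsilon\le1+\varepsilon,$$

which implies the first two bounds. The other two follow from $\Phi(Z)\le\Phi(S)\le1+1/\varepsilon+\varepsilon\le3/\varepsilon$. ∎

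> **Algorithm 1: Function** $buildDictionary(G,\varepsilon)$
>
> 1. Set $\mathcal D\leftarrow\emptyset$ and compute the trees of Fact 1.
> 2. Add to $\mathcal D$ the components in $G$ of every cheap cluster of every tree.
> 3. For each tree, each interval $I$ and each integer $\eta\in[1,3\alpha+1]$:
>    - Compute a minimizer $Z$ of $\Phi_{I,\eta}$.
>    - For each component $Z'$ of $Z$ with $c(Z')\le1$, add $Z'$ to $\mathcal D$.
>    - For each other component $Z'$, add $Enclose(Z',1+2\varepsilon)$ to $\mathcal D$ unless the call fails.
> 4. Return $\mathcal D$.

We call the members of $\mathcal D$ *blocks*.

**Theorem 2.** *Given a $(\rho_1,\rho_2)$-enclosure, Algorithm 1 runs in polynomial time on any network. Every block $K$ is a region with $b(K)\le(1+2\varepsilon)\rho_1$ and $p(K)\le(1+2\varepsilon)\rho_2$. Every feasible region $S$ is covered by blocks that meet $S$ and have total combined cost at most $\Lambda=O(\varepsilon^{-2}\log n)$.*

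*Proof.* The first two claims hold by construction. In particular, every block costs at most $\kappa=3(\rho_1+\rho_2)+1$.

Take the tree and the family $\mathcal I$ of Lemma 1. For $I\in\mathcal I$ put $\eta_I=\lfloor h(I\setminus S)\rfloor+1$. Then $\eta_I\le3\alpha+1$ and $\sum_I\eta_I\le9\alpha+1$. Let $Z_I$ be the minimizer computed for $I$ and $\eta_I$.

By Lemma 2, the set $S\cup Z_I$ shows that $Enclose$ does not fail on any component $Z'$ of $Z_I$. Each such component therefore lies in a block of cost at most $\kappa c(Z')$. The sets $I\setminus Z_I$ and $S\setminus\bigcup\mathcal I$ are covered by cheap clusters, whose components are blocks. Altogether $S$ is covered at cost at most

$$3\alpha+\frac{3(9\alpha+1)}{\varepsilon^2}+\frac{4\kappa(6\alpha+1)}{\varepsilon}.$$

Finally, discard the blocks that miss $S$. ∎

### 4.2 Extending One Block

Two blocks *touch* if they intersect or are joined by an edge. Let $0<\delta\le1$. A $\delta$*-extension* of a block $K_0$ is a family $\mathcal S$ of other blocks, of total combined cost at most $\delta$, such that $K_0\cup\bigcup\mathcal S$ is connected.

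The next lemma applies the tree splitting of Kuo *et al.* [2014] and Chen *et al.* [2020] to a tree of blocks.

**Lemma 3.** *Some block $K_0$ has a $\delta$-extension $\mathcal S$ with*

$$f\Big(K_0\cup\bigcup\mathcal S\Big)\ge\frac{f(R_{opt})}{1+3\Lambda/\delta}.$$

*Proof.* Cover $R_{opt}$ as in Theorem 2. Every block of the cover meets the connected set $R_{opt}$, so the touching graph of the cover is connected. Take a rooted spanning tree of this graph.

As long as possible, choose a deepest block $K$ whose proper descendants have total cost $s>\delta$, and do the following.

- Output each child subtree of cost more than $\delta/2$, rooted at that child.
- Group the other child subtrees into bundles of cost in $(\delta/2,\delta]$, with at most one lighter bundle. Output each bundle together with $K$, rooted at $K$.
- Delete the proper descendants of $K$.

This step outputs at most $2s/\delta+1\le3s/\delta$ subtrees. At the end, output what remains.

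We obtain at most $1+3\Lambda/\delta$ subtrees that together cover $R_{opt}$. Each costs at most $\delta$ apart from its root. Since $f$ is monotone and subadditive, one of them has the required score. ∎

To search over extensions, we lay them out in a tree.

**Definition 3. Expansion Tree.** *An expansion tree for $K_0$ is a rooted tree with a region $Z_x$ at each node $x$. The root carries $K_0$, and $Z_x\subseteq Z_y$ whenever $y$ is a child of $x$. The edge $xy$ has length*

$$b(Z_y\setminus Z_x)+p(Z_y\setminus Z_x,\,V\setminus Z_y).$$

*For a set $\mathcal A$ of tree nodes put $R(\mathcal A)=\bigcup_{x\in\mathcal A}Z_x$. The tree has stretch $\sigma$ if, for every $\delta$-extension $\mathcal S$ of $K_0$, some subtree $\mathcal A$ containing the root has length at most $\sigma\delta$ and satisfies $R(\mathcal A)\supseteq\bigcup\mathcal S$.*

On arbitrary networks we use height reduction, as in Zelikovsky [1997].

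**Lemma 4.** *For every integer $d\ge1$, an expansion tree of stretch $d\lceil n^{1/d}\rceil$ can be built in time $n^{O(d)}$.*

*Proof.* The tree nodes are sequences of blocks $(K_0,\dots,K_j)$ with $j\le d$. To obtain the region of such a node, find a cheapest sequence of consecutively touching blocks that starts with a block touching $K_{j-1}$ and ends with $K_j$. Add these blocks to the parent's region, or omit the node if no such sequence exists. The edge length is at most the cost of the sequence.

Let $\mathcal S$ be a $\delta$-extension and put $t=\lceil n^{1/d}\rceil$. Every block costs at least $1/n$, so $|\mathcal S|\le n$. Take a spanning tree of the touching graph on $\mathcal S\cup\{K_0\}$, remove $K_0$, and assign the resulting components to the root.

Consider a component $\mathcal C$ with $m$ blocks that is assigned to a node $x$. One of its blocks touches the last block of $x$. We can delete at most $t$ blocks from $\mathcal C$ so that all remaining components have fewer than $m/t$ blocks. To do so, repeatedly delete a deepest block whose current subtree has at least $m/t$ blocks, and set that subtree aside.

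For each deleted block, select the corresponding child of $x$. Its edge length is at most the cost of $\mathcal C$. Assign each remaining component to the child of a deleted neighbour, and recurse.

The components handled at one depth are disjoint, so each depth contributes length at most $t\delta$. No component remains after $d$ rounds. ∎

### 4.3 The Algorithm and Its Error Bound

**Fact 2** [Belgi and Nutov, 2026, Theorem 1(i)]. *There are a constant $C\ge1$ and a polynomial-time algorithm with the following guarantee. The input is a rooted undirected graph with nonnegative edge lengths, a monotone submodular function $g$ on its nodes with $g(\emptyset)=0$, a bound $B>0$ and an integer $k\ge2$. The output is a tree $\mathcal A$ through the root, of length at most $CB\log k$. It satisfies $g(\mathcal A)\ge g(Y)/2$ for every set $Y$ of at most $k$ nodes that lies on a tree through the root of length at most $B$.*

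Let $\sigma\ge1$ be the stretch of the available expansion trees.

> **Algorithm 2: AppCRS Algorithm**
>
> 1. Set $\mathcal D\leftarrow buildDictionary(G,\varepsilon)$ and $\delta\leftarrow\varepsilon/(C\sigma\log n)$.
> 2. For each block $K_0\in\mathcal D$:
>    - Build an expansion tree for $K_0$ of stretch $\sigma$.
>    - Apply Fact 2 to it with $g(\cdot)=f(R(\cdot))$, $B=\sigma\delta$ and $k=n$.
>    - Record $R(\mathcal A)$ for the returned subtree $\mathcal A$.
> 3. Return the recorded set $R^*$ of largest score.

The function $g$ is monotone and submodular because $f$ is.

**Lemma 5.** *$R^*$ is a region with $b(R^*)\le(1+3\varepsilon)\rho_1$ and $p(R^*)\le(1+3\varepsilon)\rho_2$.*

*Proof.* Write $R^*=R(\mathcal A)$. It is a union of regions that contain $K_0$, so it is connected. The length of $\mathcal A$ is at most $C\sigma\delta\log n=\varepsilon$.

Every $v\in R^*\setminus K_0$ lies in $Z_y\setminus Z_x$ for some edge $xy$ of $\mathcal A$. The length of that edge includes $b(v)$ and the weights of all edges from $v$ to $V\setminus R^*$. Hence $b(R^*)\le b(K_0)+\varepsilon$ and $p(R^*)\le p(K_0)+\varepsilon$. Now apply Theorem 2. ∎

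**Lemma 6.** $f(R_{opt})\le O(\varepsilon^{-3}\sigma\log^2n)\,f(R^*)$.

*Proof.* Take $K_0$ and $\mathcal S$ from Lemma 3. Some subtree through the root, of length at most $\sigma\delta$, covers $K_0\cup\bigcup\mathcal S$. At most $n$ of its nodes suffice to cover this set, one for each location. Fact 2 gives

$$f(R^*)\ge\frac{f(R_{opt})}{2(1+3\Lambda/\delta)},$$

and $\Lambda/\delta=O(\varepsilon^{-3}\sigma\log^2n)$. ∎

**Theorem 3.** *Fix $\lambda\in(0,1)$ and $\varepsilon\in(0,1]$. On arbitrary networks, CRS-SM has a $(\frac{1+\varepsilon}{\lambda},\frac{1+\varepsilon}{1-\lambda},\gamma)$-approximation in each of the following cases.*

*(a) For any integer $d\ge1$, $\gamma=O(\varepsilon^{-3}d\,n^{1/d}\log^2n)$ in time $n^{O(d)}$. In particular, $\gamma=O(\varepsilon^{-3}\log^3n)$ in time $n^{O(\log n)}$.*

*(b) If $f$ is additive, $\gamma=O(\varepsilon^{-3}\log^2n)$ in polynomial time.*

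*Proof.* Use the minimum-cut enclosure and run with $\varepsilon/3$ in place of $\varepsilon$. Part (a) then follows from Lemmas 4–6.

For (b), put $\delta=\varepsilon/2$ and replace step 2 as follows. Form the touching graph of $\mathcal D$ with node costs $c$, except that the root $K_0$ is free. For each $v\in V$, add a free node of prize $f(\{v\})$ adjacent to all blocks containing $v$.

In a rooted graph with $N$ nodes, node costs and additive prizes, Bateni *et al.* [2018] find in polynomial time a rooted tree of cost at most $2\delta$ whose prize is within $O(\log N)$ of the best at cost $\delta$. The blocks of this tree have a connected union that contains all its prize locations. By subadditivity, the budget value and the perimeter of the union exceed those of $K_0$ by at most $\varepsilon$. Lemma 3 gives the ratio $O((\Lambda/\delta)\log n)$. ∎

The slack in Lemma 5 is essentially the best possible. Any polynomial-time $(\rho_1,\rho_2,\gamma)$-approximation with finite $\gamma$ yields a $(\rho_1,\rho_2)$-enclosure: contract $Z$ to a node $z$ and take $f(R)=|R\cap\{z\}|$.

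## 5 Improved AppCRS on Planar Networks

Planarity improves both subroutines. The enclosure becomes almost exact, and logarithmic stretch becomes possible with a tree of polynomial size.

### 5.1 A Better $Enclose(Z,u)$

**Fact 3** [Fox *et al.*, 2015]. *For every fixed $\theta>0$ there is a polynomial-time algorithm with the following guarantee. The input is a planar graph with nonnegative edge costs and nonnegative node weights of total $W$ that has a bipartition into two sides of equal weight. The output is a bipartition whose sides weigh at most $(\frac12+\theta)W$ each. Its cut costs at most $1+\theta$ times the cheapest cut into equal sides.*

The error in Fact 3 is proportional to the weight of the whole graph, which may be far larger than our budget. We therefore localize the problem first.

**Lemma 7.** *For every fixed $\varepsilon\in(0,1]$, planar networks have a $(1+6\varepsilon,1+6\varepsilon)$-enclosure.*

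*Proof.* Scale so that $u=1$, and contract $Z$ to a node $z$ of cost $b(Z)$. The graph stays planar. Suppose that some $X\ni z$ has $b(X),p(X)\le1$. We proceed in three steps.

1) By a minimum cut, find $Y\ni z$ that minimizes $\Psi=p+\varepsilon b$. We may take $Y$ connected. Then $\Psi(Y)\le\Psi(X)\le1+\varepsilon$, and $X'=X\cap Y$ satisfies

$$\Psi(X')\le\Psi(X)+\Psi(Y)-\Psi(X\cup Y)\le1+\varepsilon.$$

So $b(X')\le1$ and $p(X')\le1+\varepsilon$.

2) Form a planar graph $G'$ from $G[Y]$, with node weights $b$ and edge costs $p$. For each edge $e$ leaving $Y$, attach to its end in $Y$ a new leaf of weight $p(e)/\varepsilon$, by an edge of cost $p(e)$. The total weight is $\Psi(Y)/\varepsilon\le2/\varepsilon$, and the cut around $X'$ in $G'$ costs $p(X')$.

Round the weights down to multiples of $\varepsilon/|V(G')|$. This loses at most $\varepsilon$ in total. Let $W'$ be the rounded total weight. Guess the rounded weight $x\le1$ of $X'$, for which there are polynomially many choices.

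3) Put $M=6/\varepsilon$ and add $M$ to the weight of $z$. Attach to $z$, by an edge of cost 0, a new node $z'$ of weight $M+2x-W'>0$. The total weight is now $2(M+x)\le14/\varepsilon$, and $X'$ has exactly half of it.

Apply Fact 3 with $\theta=\varepsilon^2/14$. The cut costs at most $(1+\varepsilon)^2$, and each side weighs at most $M+x+\varepsilon$. The nodes $z$ and $z'$ together weigh at least $M+x+4/\varepsilon$, so they are separated. The side $X''$ containing $z$ therefore has weight at most $1+2\varepsilon$ before rounding and before the addition of $M$.

It follows that $b(X''\cap Y)\le1+2\varepsilon$. Each edge of $G$ leaving $X''\cap Y$ is either cut in $G'$ or has its new leaf in $X''$. Hence

$$p(X''\cap Y)\le(1+\varepsilon)^2+\varepsilon(1+2\varepsilon)\le1+6\varepsilon.$$

Take the component of $X''\cap Y$ containing $z$ and undo the contraction. The procedure tries every guess within the time bound of Fact 3, and fails if none gives a region within the stated bounds. ∎

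### 5.2 A Smaller Expansion Tree

Three root paths of a spanning tree suffice to separate a planar graph [Thorup, 2004]. Cheap routes through blocks may cross each other and need not form a tree. A parity argument of Sperner type shows that arbitrary paths also work.

**Lemma 8.** *Let $H$ be a planar graph on $X\cup\{z\}$, where $z\notin X$. For each node $v$, let $P_v$ be any path from $z$ to $v$. There are nodes $u,v,w$ such that every component of $H-(P_u\cup P_v\cup P_w)$ has at most $|X|/2$ nodes.*

*Proof.* The claim is clear if $|X|\le3$. Otherwise we may add edges and assume that $H$ is a simple plane triangulation. Call a component *large* if it has more than $|X|/2$ nodes, and suppose that the claim fails.

For each face $\varphi=uvw$, the graph $H-(P_u\cup P_v\cup P_w)$ then has a large component $X_\varphi$. For each edge $uv$, the graph $H-(P_u\cup P_v)$ has a unique large component $X_{uv}$. It contains $X_\varphi$ for both faces $\varphi$ on $uv$.

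All sums below are modulo 2. The edge set $P_u+uv+P_v$ has even degrees, so it is the boundary of exactly two sets of faces, which are complementary. None of its edges meets the connected set $X_{uv}$. Hence all faces incident with $X_{uv}$ belong to the same one of these two sets. Let $D_{uv}$ be the other.

For a face $\varphi=uvw$, the set $D_{uv}+D_{vw}+D_{wu}$ has boundary $uv+vw+wu$. It is therefore $\{\varphi\}$ or the complement of $\{\varphi\}$. It contains no face incident with $X_\varphi$, and such faces exist and differ from $\varphi$. So

$$D_{uv}+D_{vw}+D_{wu}=\{\varphi\}.$$

Sum this identity over all faces. Each edge lies on two faces, so the left side is empty. The right side is the set of all faces, a contradiction. ∎

A separator may cut one block into many parts, and we cannot afford to charge each part for the whole block. We distribute the cost over the nodes instead.

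Given a region $Z$, a *piece* is a component $Q$ of $K\setminus Z$ for a block $K$, labelled by $K$. Its *price* is

$$\sum_{v\in Q}\Big(b(v)+\frac1n+p(\{v\},V\setminus K)\Big).$$

The pieces of $K$ have total price at most $c(K)$, and enlarging $Z$ divides a piece into pieces of no greater total price. A *chain* is a sequence of consecutively touching pieces whose first piece is adjacent to $Z$. Its price is the sum of their prices.

> **Algorithm 3: Function** $Expand(Z,\mathcal Q,r)$, where $\mathcal Q$ is a family of pieces
>
> 1. Create a node $x$ with region $Z$.
> 2. Keep in $\mathcal Q$ only the pieces that end a chain in $\mathcal Q$ of price at most $r$. Let $X$ be their union. If $X=\emptyset$, return $x$.
> 3. Attach $Expand(Z,\mathcal Q,r/2)$ below $x$.
> 4. Find at most three chains in $\mathcal Q$, each of price at most $r$, whose union $U$ leaves no component of $X\setminus U$ with more than $|X|/2$ nodes. Give $x$ a child $y$ with region $Z\cup U$.
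> 5. For each component $X_i$ of $X\setminus U$, let $\mathcal Q_i$ consist of the components of the sets $Q\setminus U$, $Q\in\mathcal Q$, that lie in $X_i$, with their labels. Attach $Expand(Z\cup U,\mathcal Q_i,r)$ below $y$.
> 6. Return $x$.

**Lemma 9.** *Let $G$ be planar, and let $\mathcal Q_0$ consist of all pieces for $Z=K_0$. Then $Expand(K_0,\mathcal Q_0,\delta)$ builds, in polynomial time, an expansion tree with $O(n^3)$ nodes and stretch $6(1+\log n)$.*

*Proof.* 1) *Step 4 can be carried out.* All pieces on a chain of price at most $r$ survive step 2. For each $v\in X$, use a shortest-path computation to fix such a chain whose last piece contains $v$. Contract $Z$ to a node $z$ in $G[Z\cup X]$, and choose a path from $z$ to $v$ inside this chain. Lemma 8 shows that some three of the chains work, and we can try all triples.

The set $Z\cup U$ is connected. Suppose that a chosen piece $Q$ has label $K$. An edge from $Q$ to $V\setminus(Z\cup U)$ must end outside $K$, because $Q$ is a component of $K\setminus Z$. The price of $Q$ therefore pays for this edge. So $xy$ has length at most $3r$, and the edges created in steps 3 and 5 have length 0.

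2) *Size.* Every price is at least $1/n$, so a branch of the recursion passes through step 3 at most $1+\log n$ times. Step 5 halves the number of locations, so a branch passes through it at most $\log n$ times. There are thus $O(n^2)$ possible sequences of step types. Calls with the same sequence have disjoint sets $\bigcup\mathcal Q$, so there are at most $n$ of them. Each call handles at most $n|\mathcal D|$ pieces.

3) *Stretch.* We prove the following by induction on the recursion. Suppose that $|\bigcup\mathcal Q|\le m$ with $m\ge1$, that $\mathcal S\subseteq\mathcal Q$ has total price $s\le r$, and that $Z\cup\bigcup\mathcal S$ is connected. Then some subtree rooted at $x$ covers $\bigcup\mathcal S$ and has length at most $6s(1+\log m)$.

This is clear if $\mathcal S$ is empty. Otherwise every piece of $\mathcal S$ ends a chain of distinct pieces of $\mathcal S$, so all of $\mathcal S$ survives step 2. If $s\le r/2$, apply the induction hypothesis to the call in step 3.

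If $s>r/2$, take the edge $xy$, whose length is at most $6s$. Let $\mathcal S_i\subseteq\mathcal Q_i$ consist of the pieces that come from $\mathcal S$, and let $s_i$ be their total price. Then $\sum_is_i\le s$.

The set $Z\cup U\cup\bigcup\mathcal S_i$ is connected. Indeed, follow a path in $Z\cup\bigcup\mathcal S$ from any node of $\bigcup\mathcal S_i$ to $Z$. Until it first reaches $Z\cup U$, the path stays in $X_i$, and hence in $\bigcup\mathcal S_i$.

The induction hypothesis therefore applies to each call in step 5, with $m/2$ in place of $m$. The total length is at most

$$6s+\sum_i6s_i\log m\le6s(1+\log m).$$

Finally, apply this statement with $m=n$ to the pieces of the blocks of a $\delta$-extension. ∎

### 5.3 Error Bound and Time Complexity

**Theorem 4.** *For every fixed $\varepsilon\in(0,1]$, CRS-SM on planar networks with a monotone submodular objective has a polynomial-time*

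$$\big(1+\varepsilon,\;1+\varepsilon,\;O(\varepsilon^{-3}\log^3n)\big)\text{-approximation}.$$

*Proof.* Run AppCRS with $\varepsilon'=\varepsilon/12$, the enclosure of Lemma 7 and the expansion trees of Lemma 9. By Lemma 5, each constraint is exceeded by a factor of at most $(1+3\varepsilon')(1+6\varepsilon')\le1+\varepsilon$. Lemma 6 with $\sigma=6(1+\log n)$ gives the ratio.

Building the dictionary takes polynomially many submodular minimizations and calls to Fact 3. For each block, we then build one tree with $O(n^3)$ nodes and make one call to Fact 2. For fixed $\varepsilon$ the total time is polynomial. ∎

## 6 Conclusion

We studied region search in which the answer must be connected, within budget and of small perimeter. On planar networks, every monotone submodular score can be approximated within $O(\log^3n)$ in polynomial time, with any fixed positive slack in the two constraints. The main tool is a polynomial-size dictionary that covers all feasible regions of any network and does not depend on the score.

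The results are theoretical. The subroutines have large running times, and we report no experiments. On planar networks, the best exponent of $\log n$ remains open between 1 and 3. It is also open whether constant slack suffices for a polylogarithmic ratio when the region must contain a prescribed location.
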